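# A self-averaging ramp in the dynamical correlations of a diffusive lattice Hamiltonian

Claude

*Autonomous unpublished manuscript*

## Abstract

**We study the late-time autocorrelation of a long-wavelength density mode for complex Gaussian block band matrices (the Wegner orbital model) in one and two dimensions. A smooth filter restricts energies to the bulk. The side $L$ of the lattice and the conductance $N/L^2$ are both at least a small power of the Hilbert space dimension $N$. For $N^{1-c_0}\le t\le N^{1-\epsilon}$, with a small $c_0>0$, we prove that the correlation function of one sample at one time lies on a linear ramp, up to a relative error that vanishes in mean square. At the same times, the relative variance of the spectral form factor tends to one. The coefficient of the ramp is explicit in terms of the diffusion constant. We also prove the universal crossover to the plateau in a single sample, after smoothing over any fixed fraction of the Heisenberg time, and show that the plateau is self-averaging in long-time mean square. The proofs establish, for nearby levels of this model, the usually assumed factorisation of averages over levels and matrix elements.**

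**Contents.** 1 Introduction · 2 Diffusive lattice Hamiltonian · 3 Matrix elements and energy levels · 4 Ramp and plateau · 5 Summary and Conclusions

## 1 Introduction

Level repulsion leaves a characteristic trace in the late-time dynamics of a chaotic quantum system. After an initial decay, the averaged Spectral Form Factor (SFF) grows along a linear *ramp* and reaches a *plateau* at the Heisenberg time $t_H$. The SFF of an individual Hamiltonian does not follow this curve, because its fluctuations are as large as its mean [2].

Correlation functions of observables also involve the eigenvectors. The Eigenstate Thermalisation Hypothesis (ETH) [3, 4] describes the variance of the matrix elements by a smooth function $f_E^2(\omega)$. Bouverot-Dupuis, Pappalardi, Kurchan, Polkovnikov and Foini [1] combined the ETH with the assumption that averages over levels and over eigenvectors factorise. In the unitary class, and resolved in energy, their late-time prediction reads

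$$
\mathbb E\,\Gamma(t)\simeq\frac1N\int f_E^2(0)\,\min\Big\{\frac{t}{t_H(E)},1\Big\}\,dE . \tag{1}
$$

For Gaussian invariant ensembles, and numerically for mean-field spin glasses, they found that noise from the matrix elements hides this ramp in a single sample. They asked how locality and hydrodynamic transport on a lattice would change the picture.

In this work we answer that question for the unitary Wegner orbital model [5] in dimensions one and two, with an energy filter and under condition (3) below. For a slow density mode, the roles of the two quantities are reversed: *the correlation function is self-averaging, while the SFF is not*. Theorem 1 proves this at each time in a polynomially wide part of the ramp, with no averaging of any kind. Theorem 2 proves (1) across the Heisenberg time for a single sample after smoothing in time, and controls the noise on the plateau.

The mechanism is simple. On a lattice of side $L$, diffusion concentrates a slow mode on frequencies of order $L^{-2}$. Hence $f_E^2(0)\asymp L^2$, and the ramp has height $L^2t/N^2$. If different pairs of levels contributed incoherently, the noise would be $N^{-1}(\sum_{ij}|A_{ij}|^4)^{1/2}\asymp L/N$. Transport therefore amplifies the signal more than the noise. The work lies in proving the factorisation and the incoherence for an ensemble without rotational invariance.

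Ramps in correlation functions have been discussed for invariant ensembles, in gravity and in hydrodynamics [6–10]. The relation between matrix elements and integrated correlations goes back to Feingold and Peres [11]. For diffusive conductors, non-rigorous supersymmetric calculations predict a late-time echo [12] and express eigenfunction correlations through the diffusion propagator [13]. It is also noted in [1] that convolution with the early-time decay smooths the noise coming from the SFF itself.

On the rigorous side, Gaussian fluctuations of matrix elements are known for Wigner and deformed Wigner matrices [14, 15], as is the early part of the SFF ramp for Wigner matrices [16]. For our model, delocalisation, quantum diffusion and sine-kernel statistics were proved by Yau and Yin [17] and by Dubova, Yang, Yau and Yin [18]. These are our main inputs. Erdős and Riabov [19] obtained optimal ETH bounds in one dimension. In their work on one-dimensional band matrices, Ghosal and Remy [20] show that finitely many eigenvector components of an auxiliary Gaussian matrix are asymptotically independent of its eigenvalues. We know of no earlier proof of (1), or of a self-averaging ramp, for a Hamiltonian with diffusive transport.

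Our proof uses the characteristic flow [17, 19, 21], the replacement of a variance profile by a flat one through quantum ergodicity [22], and the resolvent approach to mesoscopic level statistics [23]. The factorisation comes from a rigorous form of the local rotational invariance proposed by Foini and Kurchan [24].

Section 2 defines the model and states the results. Section 3 treats the matrix elements and their factorisation from the levels. Section 4 derives the ramp and the plateau.

## 2 Diffusive lattice Hamiltonian

### 2.1 Two-time correlations and SFF

Let $d\in\{1,2\}$. Each site $\alpha\in(\mathbb Z/L\mathbb Z)^d$ carries $n=W^d$ orbitals, so $N=nL^d$. Write $[x]$ for the site of the orbital $x$, and $\Pi_\alpha$ for the projector on site $\alpha$. Put $J_{\alpha\alpha'}=(2d+1)^{-1}$ if $\alpha,\alpha'$ are equal or neighbours, and $J_{\alpha\alpha'}=0$ otherwise. The Hamiltonian is the centred Gaussian Hermitian matrix with

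$$
\mathbb E\,H_{xy}\overline{H_{x'y'}}=S_{xy}\delta_{xx'}\delta_{yy'},\qquad S_{xy}=J_{[x][y]}/n . \tag{2}
$$

Throughout, we fix $\mathfrak c>0$ and assume

$$
L\ge N^{\mathfrak c},\qquad g:=N/L^2\ge N^{\mathfrak c}. \tag{3}
$$

The conductance $g$ measures the ratio of the Heisenberg time to the diffusion time. The condition on $g$ is the delocalisation hypothesis of [17, 18].

A *site function* is a matrix $b=\sum_\alpha b_\alpha\Pi_\alpha$. Fix a nonzero real trigonometric polynomial $a(r)=\sum_{k\in\mathbb Z^d\setminus0}\hat a_ke^{2\pi ik\cdot r}$. Our observable is the density mode $A=\sum_\alpha a(\alpha/L)\Pi_\alpha$, which is traceless for large $L$.

Let $E_i$ be the ordered eigenvalues and $u_i$ the eigenvectors, taken with independent uniform phases. Put $A_{ij}=\langle u_i,Au_j\rangle$. For a fixed nonzero filter $0\le\chi\in C_c^\infty(-2,2)$, define

$$
\Gamma(t)=\frac1N\sum_{i,j}\chi(E_i)\chi(E_j)|A_{ij}|^2e^{it(E_i-E_j)},\qquad
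\mathrm{SFF}(t)=\Big|\frac1N\operatorname{Tr}\chi(H)e^{itH}\Big|^2 . \tag{4}
$$

Thus $\Gamma(t)=N^{-1}\operatorname{Tr}[\chi(H)A(t)\chi(H)A]$. With $\rho(E)=\sqrt{4-E^2}/2\pi$, set

$$
v(E)=\frac{2d+1}{2\pi^2\rho(E)^2}\sum_{k\ne0}\frac{|\hat a_k|^2}{4\pi^2|k|^2}, \tag{5}
$$

$$
\Gamma_{\rm c}(t)=\frac1g\int\chi(E)^2v(E)\min\Big\{\frac{|t|}{2\pi N},\rho(E)\Big\}\,dE . \tag{6}
$$

This is the filtered form of (1), with $t_H=2\pi N\rho$ and

$$
f_E^2(0)=L^2\rho\, v=\frac1{2\pi}\int_{\mathbb R}\sum_k|\hat a_k|^2e^{-4\pi^2|k|^2\mathcal D|t|/L^2}dt,\qquad \mathcal D=\frac{2\pi\rho(E)}{2d+1}.
$$

Here $\mathcal D$ is the diffusion constant of the model. The amplitude in (6) is thus the time integral of the diffusive decay.

### 2.2 Self-averaging

**Theorem 1 (ramp).** *Assume (3). There is $c_0>0$, depending only on $\mathfrak c$, with the following property. For every $\epsilon\in(0,c_0)$ there is $c>0$ such that, for large $N$ and every $t\in[N^{1-c_0},N^{1-\epsilon}]$,*

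$$
\mathbb E\Big|\frac{\Gamma(t)}{\Gamma_{\rm c}(t)}-1\Big|^2\le N^{-c},\qquad\text{where}\quad \Gamma_{\rm c}(t)=\frac{L^2\,t}{2\pi N^2}\int\chi^2v\,dE .
$$

*At the same times,*

$$
\mathbb E\,\mathrm{SFF}(t)=\big(1+O(N^{-c})\big)\frac{t}{2\pi N^2}\int\chi^2dE,\qquad
\frac{\operatorname{Var}\mathrm{SFF}(t)}{(\mathbb E\,\mathrm{SFF}(t))^2}=1+O(N^{-c}).
$$

**Theorem 2 (crossover and plateau).** *Assume (3), and let $N\to\infty$.*

*(i) For every Schwartz function $\varphi$, in mean square,*

$$
g\int\varphi(\tau)\Gamma(N\tau)\,d\tau\longrightarrow\int\chi^2v\Big[2\pi\rho^2\varphi(0)+\int\varphi(\tau)\min\Big\{\frac{|\tau|}{2\pi},\rho\Big\}d\tau\Big]dE .
$$

*(ii) We have*

$$
\mathbb E\lim_{T\to\infty}\frac1T\int_0^T\Big|\frac{\Gamma(t)}{\Gamma_{\rm c}(\infty)}-1\Big|^2dt\longrightarrow0 .
$$

In (i), $\varphi$ may be a bump of any fixed width. The term containing $\varphi(0)$ is the area under the early-time decay.

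### 2.3 Known estimates and the flow

We write $X\prec Y$ if, for all $\xi,D>0$ and large $N$, we have $|X|\le N^\xi Y$ with probability at least $1-N^{-D}$, uniformly in the parameters. We call such a probability *overwhelming*. Since $H$ has $2d+1$ Gaussian blocks in each block row, $\|H\|\le C$ with overwhelming probability. Our variables and their derivatives in the spectral parameters are polynomially bounded in $N$ and $\|H\|$. Bounds with $\prec$ therefore pass to moments and integrals, and hold simultaneously in the spectral parameters.

An energy is in the *bulk* if $|E|\le2-\kappa$, where $\kappa>0$ is arbitrary and fixed. The letter $c$ denotes a positive exponent, depending on $\mathfrak c$, on $\epsilon$ and on fixed integers, which may decrease from line to line. The Hilbert–Schmidt norm is $\|\cdot\|_2$.

Let $G(z)=(H-z)^{-1}$. Let $m(z)$ be the Stieltjes transform of $\rho$, so that $m^2+zm+1=0$. Define the $L^d\times L^d$ matrices

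$$
T(z,z')_{\alpha\alpha'}=\frac1n\operatorname{Tr}G(z)\Pi_\alpha G(z')\Pi_{\alpha'},\qquad
\Theta(z,z')=\frac{m(z)m(z')}{1-m(z)m(z')J}.
$$

Put $\ell=\min(\eta^{-1/2},L)$ and $M_\eta=n\ell^d\eta$. Then $M_\eta$ is nondecreasing, $M_\eta\le n$ for $\eta\le1$, and $M_\eta=N\eta$ for $\eta\le L^{-2}$.

We use three results from [17, Theorems 2.3, 2.4, 2.6] and [18, Theorems 2.3, 2.5, 2.6]. For $z=E+i\eta$ with $E$ in the bulk and $N^{-1+\epsilon}\le\eta\le1$,

$$
|G_{xy}-m\delta_{xy}|^2+\big|n^{-1}\operatorname{Tr}G\Pi_\alpha-m\big|\prec M_\eta^{-1}, \tag{7}
$$

$$
|T(z,z')_{\alpha\alpha'}-\Theta(z,z')_{\alpha\alpha'}|\prec nM_\eta^{-2},\qquad z'\in\{z,\bar z\}. \tag{8}
$$

The third is bulk universality. At each bulk energy $E$, the correlation functions of the points $\lambda_i=N(E_i-E)$ converge, against $C_c^\infty$ functions, to those of the sine process of density $\rho(E)$.

We also use the Wegner–Minami estimate of [25], which applies after conditioning on the off-diagonal blocks. If $\mathcal N$ counts the eigenvalues in an interval of length $s$, then

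$$
\mathbb E\,\mathcal N(\mathcal N-1)\cdots(\mathcal N-k+1)\le(CNs)^k . \tag{9}
$$

By the spectral theorem,

$$
|G(E+i\eta)|\le C+C\int_\eta^1\operatorname{Im}G(E+iy)\,\frac{dy}{y}. \tag{10}
$$

Together with (7), this gives

$$
|G|_{xx}\prec1,\qquad \theta:=\max_\alpha n^{-1}\big\|\Pi_\alpha|G|\Pi_\alpha\big\|\prec M_\eta^{-1/2}. \tag{11}
$$

Let $\|X\|_S^2=\sum S_{xy}|X_{xy}|^2$. Since $\||G|^{1/2}\Pi_\alpha|G|^{1/2}\|\le n\theta$, summing over the columns or rows of $X$ yields

$$
\big\||G|^{1/2}X\big\|_S^2\le\theta\|X\|_2^2,\qquad\big\|X|G|^{1/2}\big\|_S^2\le\theta\|X\|_2^2 . \tag{12}
$$

Finally, let $H_u$ be the matrix Brownian motion with $H_0=0$ and $H_1=H$. Put $G^s(z)=(H_{1-s}-z-s\,m(z))^{-1}$, so that $G^0=G$. As $u=1-s$ increases, Itô's formula gives

$$
dG^s=-G^s\,dH\,G^s+G^s\Delta G^s\,du,\qquad \Delta=\mathcal S[G^s]-m(z), \tag{13}
$$

where $\mathcal S[X]$ is diagonal with entries $\sum_yS_{xy}X_{yy}$. The differential $\operatorname{Tr}(X\,dH)$ has quadratic variation $\|X\|_S^2du$.

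Jointly in $z$, the matrix $G^s(z)$ has the law of $(1-s)^{-1/2}G(z')$, where

$$
z'=\frac{z+s\,m(z)}{\sqrt{1-s}},\qquad m(z')=\sqrt{1-s}\,m(z).
$$

For small $s$ we have $|z'-z|\le Cs$ and $|\operatorname{Im}z'|\asymp|\operatorname{Im}z|+s$. We call this the *scaling property*. It transfers estimates for $G$ to $G^s$. In particular, $\|\Delta\|\prec M_{\eta+s}^{-1}$.

## 3 Matrix elements and energy levels

In this section we determine the matrix elements at the scale of the level spacing and separate them from the levels. Set

$$
\mathsf A=\sqrt g\,A,\qquad P_\alpha=L^d\Pi_\alpha=1+B_\alpha,\qquad \mathcal R_E=\big(1+N^2(H-E)^2\big)^{-1/2}.
$$

By (11), $\operatorname{Tr}\mathcal R_E\prec1$.

**Proposition 3.** *Uniformly in $\alpha$ and in bulk energies $E,E'$,*

$$
\operatorname{Tr}(\mathcal R_{E}\mathsf A\mathcal R_{E'}\mathsf A)\prec1,\qquad\operatorname{Tr}(\mathcal R_{E}B_\alpha\mathcal R_{E'}B_\alpha)\prec g^{-1/2}. \tag{14}
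$$

*In particular, $\mathsf A_{ij}\prec1$ whenever $E_i,E_j$ are in the bulk. If $0<\epsilon<\mathfrak c/4$ and $w=\operatorname{Im}G(E+iN^{-1+\epsilon})/(\pi N\rho(E))$, then*

$$
|\operatorname{Tr}w-1|+|\operatorname{Tr}w\mathsf A|+|\operatorname{Tr}(w\mathsf A)^2-v(E)|+\operatorname{Tr}(w\mathsf A)^4\prec N^{-c}. \tag{15}
$$

For $d=1$, bounds of the type (14) are due to [19]. We give one proof for both dimensions.

**Proposition 4 (factorisation).** *Let $\mathcal P$ be a monomial in the entries of a $k\times k$ matrix, and let $\mathcal G$ be a $k\times k$ GUE matrix with $\mathbb E|\mathcal G_{pq}|^2=1$. There is $c_1>0$ such that*

$$
\mathbb E\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\phi(\lambda_{i_1},\dots,\lambda_{i_k})\Big[\mathcal P\big((\mathsf A_{i_pi_q})_{p,q}\big)-\mathbb E\,\mathcal P\big(\sqrt{v(E)}\,\mathcal G\big)\Big]=O(N^{-c_1}), \tag{16}
$$

*where $\lambda_i=N(E_i-E)$. This holds uniformly in bulk $E$ and in $\phi$ supported in $[-N^{c_1},N^{c_1}]^k$ with $\|\phi\|_{C^1}\le C$.*

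In Sections 3.1 and 3.2 we fix $0<\epsilon<\mathfrak c/4$ and put $\eta_0=N^{-1+\epsilon}$ and $\eta_*=N^{-\epsilon}L^{-2}$.

### 3.1 Absence of resonances between two energies

Estimate (8) concerns one energy. We first show that no traceless site function couples two narrow energy windows resonantly.

**Lemma 5.** *Let $e_1,e_2$ be bulk energies, $\eta_0\le\eta\le\eta_*$, and $G_j=G(e_j+i\eta)$. Simultaneously for all traceless site functions $b$,*

$$
\operatorname{Tr}(|G_1|b|G_2|b^*)\prec N^{-c}\eta^{-1}\|b\|_2^2 . \tag{17}
$$

*Proof.* It suffices to prove (17) with $\operatorname{Im}G_j$ in place of $|G_j|$. Indeed, $|G_j|\le R\operatorname{Im}G_j+(R\eta)^{-1}$ for every $R>0$. Apply this to $G_1$ with $R$, and then to $G_2$ with $R^2$. By (11), the left side of (17) is

$$
\prec R^3\operatorname{Tr}(\operatorname{Im}G_1\,b\operatorname{Im}G_2\,b^*)+(R\eta)^{-1}\|b\|_2^2,
$$

and we take $R$ to be a small power of $N$.

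*Step 1: nearby energies.* The spectrum of $J$ lies in $[-3/5,1]$, with a gap of order $L^{-2}$ below its simple top eigenvalue. Hence $\|\Theta(z,z)\|\le C$, and $\Theta(z,\bar z)$ has norm at most $CL^2$ on vectors of sum zero. By (8),

$$
\operatorname{Tr}(\operatorname{Im}G_1\,b\operatorname{Im}G_1\,b^*)\prec\big(L^2+(N\eta^2)^{-1}\big)\|b\|_2^2\le2N^{-\epsilon}\eta^{-1}\|b\|_2^2 .
$$

If $|e_1-e_2|\le N^{\epsilon/4}\eta$, then $\operatorname{Im}G_2\le CN^{\epsilon/2}\operatorname{Im}G_1$, and we are done. Otherwise we shall prove $\eta\|T(z_1,z_2)\|\prec N^{-c}$ for $z_j=e_j\pm i\eta$ and all choices of signs, which suffices.

*Step 2: one energy in operator norm.* We claim that, for bulk $E$ and $\eta_0\le y\le1$,

$$
y\,\|(T-\Theta)(E+iy,E-iy)\|\prec M_y^{-1/2}. \tag{18}
$$

Both matrices have nonnegative entries. By $GG^*=\operatorname{Im}G/y$ and (7), their row and column sums equal $\operatorname{Im}m/y$, up to an error $\prec(yM_y)^{-1}$.

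Expand $\Theta=\sum_j|m|^{2j+2}J^j$. Chebyshev's inequality for the walk $J$ shows that each row has mass at most $C/(R^2y)$ at distances beyond $R\ell$. Within that distance, (8) bounds the summed error by $R^d/(yM_y)$, in the sense of $\prec$. Subtracting from the row sum controls the remaining mass of $T$. Columns are treated in the same way. Taking $R=M_y^{1/4}$, the Schur test gives (18).

*Step 3: an initial bound at two energies.* Put $\omega=|e_1-e_2|$ if $z_1,z_2$ lie in opposite half-planes, and $\omega=1$ otherwise. Let $s_1=\gamma\omega$, with $\gamma$ a small constant. Let $T^s$ be the matrix $T(z_1,z_2)$ built from $G^s$. We claim that $\|T^{s_1}\|\le1/(8s_1)$ with overwhelming probability.

By the scaling property, we must bound $T$ at points $z_j'$ with $|z_j'-e_j|\le Cs_1$ and $|\operatorname{Im}z_j'|\asymp s_1$. The argument of $m(z_1')m(z_2')$ is at distance at least $\omega/C$ from $2\pi\mathbb Z$. Thus $\|\Theta(z_1',z_2')\|\le C/\omega$, with $C$ independent of small $\gamma$. It remains to show that $\omega\|T-\Theta\|=o(1)$ at these points.

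For opposite half-planes, take a rectangle $\Omega$ in the upper half-plane, at heights comparable to $s_1$, containing the points $z'_j$ or their conjugates. After translation and division by $\omega$, it can be chosen to be a fixed rectangle, with these points in a fixed compact subset. We have

$$
|\operatorname{Tr}G(z)bG(z')b'|\le\|G(z)b\|_2\|G(z')b'\|_2\le C|\operatorname{Im}z\operatorname{Im}z'|^{-1/2}\|b\|_2\|b'\|_2
$$

with overwhelming probability. So $\omega(T-\Theta)$ is analytic and bounded on $\Omega\times\bar\Omega$, where the bar denotes conjugation. By (18), it is $o(1)$ on $\{z'=\bar z\}$. An analytic function that vanishes on this set vanishes identically. Montel's theorem, applied to matrix elements between arbitrary unit vectors, now gives $o(1)$ on compact subsets.

For equal half-planes, use the same argument on the connected domain $(\mathbb C\setminus[-C,C])^2$, on the event $\|H\|\le C$. Choosing $\gamma$ small proves the claim.

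*Step 4: the flow.* By (13),

$$
dT^s=(T^sJT^s+\mathcal E^s)\,du+d\mathcal M .
$$

Here $\mathcal E^s$ contains the terms with $\Delta$. The last inequality of Step 3 gives $\|\mathcal E^s\|\prec N^{-\epsilon}(\eta+s)^{-2}$.

To estimate the martingale, let $\sum_\alpha|b_\alpha|^2=1$ and abbreviate $G_j=G^s(z_j)$. By (11), (12) and $\|\Pi_\alpha G_1\|^2\le Cn\theta/(\eta+s)$,

$$
\frac1{n^2}\sum_\alpha\|G_1bG_2\Pi_\alpha G_1\|_S^2\le\frac{C\theta^2}{n(\eta+s)^2}\|bG_2\|_2^2\prec\frac{N^{-\epsilon}}{(\eta+s)^3}.
$$

The other orderings obey the same bound. It therefore controls the rates of both $d\mathcal M\,d\mathcal M^*$ and $d\mathcal M^*d\mathcal M$ in operator norm.

We use the matrix Freedman inequality for Brownian integrals [26]. For matrices of size at most $N$, the probability that both quadratic variations have norm at most $V$, while $\sup\|\mathcal M\|\ge r$, is at most $2Ne^{-r^2/(CV)}$. Apply it at dyadic values of $\eta+s$. With overwhelming probability, for all $s\le s_1$,

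$$
\|T^s\|\le\frac1{8s_1}+\int_s^{s_1}\|T^{s'}\|^2ds'+\frac{N^{-\epsilon/3}}{\eta+s}.
$$

The bound $\|T^s\|\le(4s_1)^{-1}+2N^{-\epsilon/3}/(\eta+s)$ strictly improves when inserted on the right. By continuity it holds down to $s=0$. Since $\eta/\omega\le N^{-c}$, the lemma follows. ∎

### 3.2 The ETH function below the Thouless energy

Let $B$ be $A$ or $B_\alpha$. In both cases $\operatorname{Tr}B=0$ and $\operatorname{Tr}|B|\le CN$. Put

$$
Z(E,E')=\operatorname{Tr}\big(|G(E+i\eta_0)|\,B\,|G(E'+i\eta_0)|\,B\big).
$$

Call $z$ *admissible* if $\eta_0/C\le|\operatorname{Im}z|\le C\eta_*$ and $|z-E|\le C|\operatorname{Im}z|$ for some bulk $E$. Here $C$ is any fixed constant.

**Lemma 6.** *Suppose that $Z\prec\Xi^2$ uniformly in the bulk, for a deterministic $\Xi\ge Ng^{-1/2}$. For fixed $k$ and admissible $z,z_1,\dots,z_k$,*

$$
\operatorname{Tr}G(z)B\prec N^{-c}\Xi,\qquad
\operatorname{Tr}\prod_{j=1}^kG(z_j)B-\operatorname{Tr}\prod_{j=1}^kG^{\eta_*}(z_j)B\prec N^{-c}\Xi^k . \tag{19}
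$$

*Proof.* For $s\le\eta_*$, put $G_j=G^s(z_j)$ and $\eta=s+\min_j|\operatorname{Im}z_j|$. The scaling property preserves admissibility. For admissible $z$ and $y\le C|\operatorname{Im}z|$ we have $|G(z)|\le C|G(E+iy)|$. Hence

$$
\big\||G_i|^{1/2}B|G_j|^{1/2}\big\|_2\prec\Xi,\qquad\|\Delta\|\prec(N\eta)^{-1},\qquad\theta\prec(N\eta)^{-1/2}.
$$

In the following bounds we write $G_j=|G_j|^{1/2}U_j|G_j|^{1/2}$, with $U_j$ unitary, and use Hölder's inequality. Note that $\int_0^{\eta_*}ds/\eta\le C\log N$.

Apply (13) to $\operatorname{Tr}\prod_jG_jB$. By (12), the martingale has quadratic variation rate $\prec\theta\eta^{-1}\Xi^{2k}$. By the Burkholder–Davis–Gundy inequality, it is $\prec N^{-c}\Xi^k$.

For $k=1$ the only drift is

$$
\operatorname{Tr}G_1\Delta G_1B\prec\|\Delta\|\,(N/\eta)^{1/2}\,\Xi\prec\eta^{-1}(N\eta)^{-1/2}\Xi .
$$

By (7), the initial value is $\prec\eta_*^{-1}\le N^\epsilon g^{-1/2}\Xi$. This proves both statements for $k=1$.

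For $k\ge2$, the terms containing $\Delta$ are $\prec\|\Delta\|\eta^{-1}\Xi^k$. The remaining Itô terms have the form $\sum S_{xy}X_{xx}X'_{yy}$. Here $X$ and $X'$ are chains $GBG\cdots BG$ containing $j$ and $k-j$ factors $B$, with $1\le j<k$. Since $\|J\|\le1$, such a term is at most $[X][X']$ in absolute value, where

$$
[X]=\sup\{|\operatorname{Tr}Xb|:\ b\text{ a site function},\ \|b\|_2=1\}.
$$

It suffices to show $[X]\prec N^{-c}\eta^{-1/2}\Xi^j$.

For traceless $b$ this follows from Lemma 5. For $b=N^{-1/2}$ it follows from $\operatorname{Tr}X\prec\eta^{-1}\Xi^j$, because $N\eta\ge N^\epsilon/C$. When $j\ge2$, this trace bound is Hölder's inequality. When $j=1$, the trace is a divided difference of $z\mapsto\operatorname{Tr}G(z)B$. We then use the first bound in (19), directly if the two parameters are at distance at least $\eta/C$, and through Cauchy's formula otherwise. ∎

*Proof of Proposition 3.* Put $\Xi_0^2=N^{2+\epsilon}g^{-1}$ for $B=A$, and $\Xi_0^2=N^{2+\epsilon}g^{-1/2}$ for $B=B_\alpha$. Then $\operatorname{Tr}B^2\le C\Xi_0^2$. Consider

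$$
Y=\operatorname{Tr}\big(\operatorname{Im}G(z_1)B\operatorname{Im}G(z_2)B\big),\qquad\eta_0\le\operatorname{Im}z_j\le1 .
$$

If one imaginary part is at least $\eta_*/C$, then $Y\prec\Xi_0^2$. For $A$, this is the trivial bound $Y\prec N/\eta_*$. For $B_\alpha=P_\alpha-1$, the triangle inequality and (11) give $Y\prec N/\eta_*+N^2(N\eta_*)^{-1/2}$.

If both imaginary parts are at most $\eta_*$, apply this bound at $s=\eta_*$ and use Lemma 6 with $k=2$. By (10), we obtain the implication

$$
Z\prec\Xi^2\quad\Longrightarrow\quad Z\prec\Xi_0^2+N^{-c}\Xi^2 .
$$

Starting from $Z\le CN^4$, finitely many iterations give $Z\prec\Xi_0^2$. Since $\mathcal R_E\le N^{\epsilon-1}|G(E+i\eta_0)|$ and $\epsilon$ is arbitrarily small, (14) follows. A grid of energies with spacing $1/N$ gives the bound on $\mathsf A_{ij}$.

We may now apply Lemma 6 to $A$ with $\Xi=Ng^{-1/2}$. The first two terms of (15) follow from (7) and (19). The other two may be evaluated at $s=\eta_*$.

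The eigenvalue of $1-J$ on the mode $k$ is $4\pi^2|k|^2/((2d+1)L^2)+O(L^{-4})$, and $1-|m|^2=O(\eta_*)$. Hence (8) gives

$$
\operatorname{Tr}(\operatorname{Im}G^{\eta_*}A)^2=\pi^2\rho^2v\,NL^2\big(1+O(N^{-c})\big),
$$

up to an error $\prec\eta_*^{-2}=N^{2\epsilon}g^{-1}\Xi^2$. Finally, $\operatorname{Tr}(\operatorname{Im}G^{\eta_*}A)^4\prec\eta_*^{-2}\Xi^2\le N^{-c}\Xi^4$. ∎

### 3.3 Local rotational invariance

*Proof of Proposition 4.* Let $K=\lfloor N^{2\epsilon}\rfloor$. We choose $\epsilon$ small below, and $c_1$ much smaller at the end.

Fix a tuple $\mathbf i=(i_1,\dots,i_k)$. Let $I=\{i_1-K,\dots,i_1+K\}$, and let $\Omega_{\mathbf i}$ be the event $\max_p|\lambda_{i_p}|\le N^{c_1}$. The local law (7) gives $\sum_{\mathbf i}\mathbb P(\Omega_{\mathbf i})\prec N^{kc_1}$. It also shows that on $\Omega_{\mathbf i}$, outside a negligible event:

- $I$ and its two neighbouring indices lie in $\{1,\dots,N\}$, and $I$ contains the tuple;
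- $|\lambda_j|\le CK$ for $j$ in or adjacent to $I$;
- $|\lambda_j|\ge K/C$ for $j\notin I$.

We discard the tuples that violate the first property.

Let $\vartheta$ be a smooth cutoff, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Replace $\phi$ by

$$
\psi=\phi(\lambda_{i_1},\dots,\lambda_{i_k})\prod_{j:\{j,j+1\}\cap I\ne\emptyset}\vartheta\big(K^3(\lambda_{j+1}-\lambda_j)\big).
$$

By (9), a gap smaller than $2K^{-3}$ occurs in $[-CK,CK]$ with probability $O(K^{-2})$. Since $\mathsf A_{ij}\prec1$, the replacement changes (16) by an amount $\prec N^{kc_1}K^{-2}$.

It now suffices to bound the contribution of each tuple by $N^{-c}\mathbb P(\Omega_{\mathbf i})+N^{-D}$, with $c$ independent of $c_1$. Let $\mathsf A_I=(\mathsf A_{ij})_{i,j\in I}$.

*Step 1: infinitesimal rotations.* Let $\mathcal Q$ be a monomial in $\mathsf A_I$ of the same degree as $\mathcal P$. For $p,q\in I$, let $\mathcal Q_{pq}$ be its derivative in the direction $[\mathsf A_I,e_{pq}]$, where $e_{pq}$ is a matrix unit. Let $\tilde\psi$ be $\psi$ times a function of $(\lambda_j)_{j\in I}$ with bounded $C^1$ norm. We claim that

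$$
\mathbb E\,\tilde\psi\,\mathcal Q_{pq}\prec K^Cg^{-1/4}\,\mathbb P(\Omega_{\mathbf i})+N^{-D}, \tag{20}
$$

where $C$ depends only on the degree.

Averaging over phases makes the left side zero unless $p\ne q$ and $u_pu_q^*\mathcal Q$ is independent of the phases. In that case put $\Phi=(\lambda_q-\lambda_p)\tilde\psi\mathcal Q$. Thanks to the cutoff, $u_pu_q^*\Phi$ is a locally Lipschitz function of $H$ with polynomially bounded derivatives.

Since $\langle u_q,Hu_p\rangle=0$, Gaussian integration by parts gives

$$
0=\sum_{x,y}S_{xy}\,\mathbb E\,\frac{\partial}{\partial H_{xy}}\Big[u_p(x)\overline{u_q(y)}\,\Phi\Big].
$$

We evaluate this by first-order perturbation theory. With $G^{(l)}=\sum_{j\ne l}u_ju_j^*/(E_j-E_l)$, the complex-linear derivative in a direction $V$ is

$$
\nabla_Vu_l=-G^{(l)}Vu_l,\qquad\nabla_Vu_l^*=-u_l^*VG^{(l)},\qquad\nabla_VE_l=u_l^*Vu_l .
$$

Let $b^{ql}$ be the site function with values $\sum_{\alpha'}J_{\alpha\alpha'}\langle u_q,B_{\alpha'}u_l\rangle$. By (14), $\|b^{ql}\|\prec Kg^{-1/4}$ for indices in or adjacent to $I$. The identity becomes

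$$
\mathbb E\,\nabla_V\Phi=\frac1N\,\mathbb E\Big[\Phi\operatorname{Tr}\big(G^{(p)}+G^{(q)}\big)b^{qp}\Big],\qquad V_{xy}=S_{xy}u_p(x)\overline{u_q(y)} .
$$

On the support of the cutoff, $|G^{(l)}|/N\le CK^4\mathcal R_E$ for $l\in I$. The right side therefore obeys the bound in (20).

Now compare $V$ with $V_0=u_pu_q^*/N$. We have

$$
(V-V_0)u_l=N^{-1}b^{ql}u_p,\qquad u_l^*(V-V_0)=N^{-1}u_q^*b^{lp}.
$$

Also, $\|\mathcal R_E\mathsf Au_l\|^2\prec K$ by (14). Thus the derivative of each relevant $\lambda_l$ and $\mathsf A_{jl}$ in the direction $V-V_0$ is $\prec K^Cg^{-1/4}$. Finally,

$$
\nabla_{V_0}\lambda_l=0,\qquad(\lambda_q-\lambda_p)\nabla_{V_0}\mathsf A_I=[\mathsf A_I,e_{pq}].
$$

Hence $\nabla_{V_0}\Phi=\tilde\psi\mathcal Q_{pq}$, which proves (20).

*Step 2: finite rotations.* Write a unitary matrix on $\mathbb C^I$ as $U=e^X$, with $X^*=-X$ and $\|X\|\le\pi$. The $s$-derivative of $\mathcal Q(e^{-sX}\mathsf A_Ie^{sX})$ is a combination, with bounded coefficients, of at most $K^C$ terms of the type in (20). Choose $\epsilon$ so that all the powers of $K$ arising here and in Step 3 total at most $g^{1/8}$. Integrating in $s$ shows that, up to the permitted error, we may replace $\mathsf A_I$ by $U^*\mathsf A_IU$ inside the expectation, with $U$ an independent Haar unitary.

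*Step 3: the Gaussian law.* Let $w_I$ be the restriction to $I$ of the matrix $w$ in (15). Its diagonal entries are $w_j=N^\epsilon/(\pi\rho(\lambda_j^2+N^{2\epsilon}))$. Put $X=w_I^{1/2}\mathsf A_Iw_I^{1/2}$.

We have $w\le C\mathcal R_E$, and $w_j\le CN^{-\epsilon}(\mathcal R_E)_{jj}$ for $j\notin I$. Also $\sum_{j\notin I}w_j|\mathsf A_{jj}|\prec N^{-c}$. For the latter, use $\mathsf A_{jj}\prec1$ in a slightly larger bulk, and $w_j|\mathsf A_{jj}|\le CN^{\epsilon-3/2}$ outside it. Compression decreases Schatten norms, so (14) and (15) give

$$
|\operatorname{Tr}w_I-1|+|\operatorname{Tr}X|+|\operatorname{Tr}X^2-v|+\|X\|\prec N^{-c}. \tag{21}
$$

Let $\mathsf G$ be an independent $|I|\times k$ matrix of standard complex Gaussians, and put $Y=w_I^{1/2}\mathsf G$. Apply Step 2 to the two polynomials

$$
\mathcal P\big((\mathsf A_{i_pi_q})\big)\qquad\text{and}\qquad\mathbb E_{\mathsf G}\,\mathcal P(Y^*\mathsf A_IY).
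$$

After rotation, their arguments have the laws of $O^*\mathsf A_IO$ and $\Sigma^{1/2}O^*\mathsf A_IO\,\Sigma^{1/2}$. Here $O$ is an independent uniform orthonormal $k$-frame, and $\Sigma=Y^*Y$.

By (21) and $\|w\|\le CN^{-\epsilon}$, we have $\|\Sigma-1\|\prec N^{-c}$. Concentration of quadratic forms on the sphere, with polarisation, gives

$$
\|O^*\mathsf A_IO\|\prec\big(|\operatorname{Tr}\mathsf A_I|+\|\mathsf A_I\|_2\big)/K\prec1 .
$$

The two polynomials therefore have the same $\psi$-weighted expectation, up to the permitted error.

Given $H$, the matrix $Y^*\mathsf A_IY=\mathsf G^*X\mathsf G$ has cumulant generating function

$$
\log\mathbb E_{\mathsf G}\exp\operatorname{Tr}(M\,\mathsf G^*X\mathsf G)=\sum_{r\ge1}\frac1r\operatorname{Tr}M^r\operatorname{Tr}X^r .
$$

By (21), its cumulants of any fixed order agree with those of $\sqrt v\,\mathcal G$ up to an error $\prec N^{-c}$. Summing over tuples and taking $c_1$ small proves (16). ∎

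**Corollary 7.** *There is $c_2>0$ with the following property. Let $\Phi(E,E')$ be supported on bulk energies with $|E-E'|\le N^{c_2-1}$, and suppose that $|\Phi|\le C$ and $|\nabla\Phi|\le CN$. Then*

$$
\mathbb E\Big|\frac1N\sum_{i,j}\Phi(E_i,E_j)\big(|\mathsf A_{ij}|^2-v(E_i)\big)\Big|^2=O(N^{-2c_2}).
$$

*The same holds for the sum restricted to $i=j$.*

*Proof.* Choose $c_1\le1/2$ valid in Proposition 4 for $k\le4$ and degree at most four. Put $c_2=c_1/4$. Split the variable $E_i$ by a smooth partition of unity into windows of length $N^{c_1-1}/2$. Freezing $v$ in each window changes the normalised sum by an amount $\prec N^{c_1+c_2-1}$.

Expand the squared modulus of the sum over one window according to coincidences among its four indices. By (16), its expectation equals, up to $O(1)$, the expectation in which $\mathsf A_{ij}$ is replaced by an independent array $\sqrt v\,\mathcal G_{ij}$. The variables $|\mathcal G_{ij}|^2-1$ are centred, and independent for different unordered pairs. This expectation is therefore bounded by a constant times the expected number of pairs, which is $\prec N^{c_1+c_2}$.

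The triangle inequality over the $O(N^{1-c_1})$ windows bounds the $L^2$ norm of the normalised sum by $N^{(c_2-c_1)/2}=N^{-3c_2/2}$, in the sense of $\prec$. The diagonal sum is treated in the same way. ∎

## 4 Ramp and plateau

Corollary 7 handles pairs of nearby levels. The other pairs carry almost all the weight in (4), and at a fixed time no smoothing kernel removes them. We show that their contributions are almost orthogonal.

### 4.1 Orthogonality of energy windows

Take $c_0=\min(\mathfrak c/8,c_2/2)$, and let $t$ be as in Theorem 1. In Sections 4.1–4.3 we use

$$
\eta=1/t,\qquad K=N\eta\in[N^\epsilon,N^{c_0}],\qquad\delta=\epsilon/5,\qquad\omega=N^\delta\eta .
$$

Choose a smooth $f\ge0$, supported in $[-1,1]$, with $\sum_{\mu\in\mathbb Z}f(\cdot-\mu)=1$. Define

$$
\chi_\mu(E)=\chi(E)f(E/\omega-\mu),\qquad F_\mu=\chi_\mu(H)e^{itH},
$$

$$
\Gamma_{\mu\nu}=N^{-1}\operatorname{Tr}F_\mu AF_\nu^*A,\qquad\zeta_\mu=\operatorname{Tr}F_\mu .
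$$

There are $O(\omega^{-1})$ nonzero windows. We have $\Gamma(t)=\sum\Gamma_{\mu\nu}$ and $N^2\,\mathrm{SFF}(t)=|\sum\zeta_\mu|^2$.

We first represent $F_\mu$ by resolvents. Let $h_\mu=e\sum_{j<r}(-i\eta)^j\chi_\mu^{(j)}/j!$. Its support lies in that of $\chi_\mu$, and $|h_\mu^{(j)}|\le C_j\omega^{-j}$. With the convention $h(E)=\int\hat h(\xi)e^{i\xi E}d\xi$, Taylor's formula gives

$$
\mathbf 1_{\xi>-t}\,e^{-(t+\xi)\eta}\,\hat h_\mu(\xi)=\hat\chi_\mu(\xi)\big(1+O(|\xi\eta|^r)\big). \tag{22}
$$

By the residue theorem, for any $D$ and sufficiently large $r$,

$$
F_\mu=\frac{i}{2\pi}\int h_\mu(E)e^{itE}G(E-i\eta)\,dE+O(N^{-D}) \tag{23}
$$

in operator norm.

Next, let $G_j=G(z_j)$, with $\operatorname{Re}z_j$ in the bulk and $|\operatorname{Im}z_j|=\eta$. Put $Q_j=(\eta|G_j|)^{1/2}$. Since $Q_j^2\le K\mathcal R_{\operatorname{Re}z_j}$, equations (11) and (14) give

$$
\|Q_j\|\le1,\qquad\|Q_iQ_j\|_2\prec K^{1/2},\qquad\|Q_iB_\alpha Q_j\|_2\prec Kg^{-1/4}\le K^{-1}. \tag{24}
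$$

Consequently, if $q\ge2$ and each $X_l$ is $1$ or some $P_\alpha=1+B_\alpha$, then

$$
\operatorname{Tr}G_{j_1}X_1\cdots G_{j_q}X_q-\operatorname{Tr}G_{j_1}\cdots G_{j_q}\prec\eta^{-q}. \tag{25}
$$

**Lemma 8.** *Let $\mathcal O$ be a product of traces containing altogether at most four factors $F_\mu$ or $F_\mu^*$, each followed by $A$ or by the identity. Suppose that one of the window indices is at distance at least $3$ from all the others. Then $\mathbb E\,\mathcal O=O(N^{-D})$ for every $D$.*

*Proof.* Insert (23). This produces a product $\Phi_0$ of traces with $k\le4$ resolvents. Label the isolated one $G_1$, so that $|z_1-z_j|\ge\omega$ for $j\ne1$. We shall prove, for every fixed $r$,

$$
\partial_{z_1}^r\,\mathbb E\,\Phi_0\prec N^8\omega^{-r}. \tag{26}
$$

Each integration by parts in $\operatorname{Re}z_1$ then gains $(t\omega)^{-1}=N^{-\delta}$, which proves the lemma.

*A differentiation rule.* For a polynomial $\Phi$ in the resolvent entries, let $\Phi[X]$ be the sum of all expressions obtained by replacing one occurrence of $G_1$ by $X$. Let $\partial'_{xy}$ be the derivative in $H_{xy}$ acting only on the factors $G_1$. Integrate by parts in $\mathbb E\sum H_{xy}\partial'_{xy}\Phi$, and use $G_1HG_1=G_1+z_1G_1^2$. With $m=m(z_1)$ and $\Delta=\mathcal S[G_1]-m$, this gives

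$$
-(z_1+2m)\,\mathbb E\,\Phi[G_1^2]=\mathbb E\big(\Phi[G_1]+2\Phi[G_1\Delta G_1]+\mathcal X\Phi\big). \tag{27}
$$

Here $\mathcal X\Phi$ collects the terms in which the two derivatives act on different resolvent factors of $\Phi$. At least one of these factors is $G_1$. The coefficient $z_1+2m$ is bounded away from zero.

Write $\operatorname{Av}=L^{-d}\sum_{\alpha,\alpha'}J_{\alpha\alpha'}$, an average of total weight one. Then

$$
\Delta=N^{-1}\operatorname{Av}\,\operatorname{Tr}[(G_1-m)P_\alpha]\,P_{\alpha'} .
$$

The operation $\mathcal X$ either splits one trace or merges two:

$$
\operatorname{Tr}(G_1XG_jY)\mapsto N^{-1}\operatorname{Av}\,\operatorname{Tr}(G_1XG_jP_\alpha)\operatorname{Tr}(G_jYG_1P_{\alpha'}),
$$

$$
\operatorname{Tr}(G_1X)\operatorname{Tr}(G_jY)\mapsto N^{-1}\operatorname{Av}\,\operatorname{Tr}(G_1XG_1P_\alpha G_jYG_jP_{\alpha'}).
$$

*The resulting terms.* The derivative $\partial_{z_1}\Phi$ is $\Phi[G_1^2]$ plus derivatives of scalar coefficients. Apply (27) after each differentiation. Every resulting term either keeps its form, or acquires one new average, or has a centred trace $\operatorname{Tr}(G_1-m)P_\alpha$ replaced by a bounded multiple of $N$. We count such a constant $N$ as a trace of length one.

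By induction, $\partial_{z_1}^r\mathbb E\,\Phi_0$ is a finite sum, with bounded analytic coefficients, of expectations of expressions

$$
N^{-p}\operatorname{Av}\cdots\operatorname{Av}\ \prod\mathcal T
$$

with $p$ averages. They have the following properties.

- There are at most $p+4$ traces $\mathcal T$, and their lengths (numbers of resolvents) sum to $2p+k$.
- At most $r-p$ traces are constants.
- At most four traces contain an original letter $A$ or $1$.
- Every other non-constant trace contains $G_1$, and is centred if it has length one.

The last property holds because each new $P_\alpha$ is created next to a factor $G_1$ and keeps such a neighbour, and because splitting never produces a trace of length one.

*Bounds on the traces.* Let $\mathcal T$ have length $q$. If it contains an original letter, (24) gives $\eta^q\mathcal T\prec N$. If it is a constant, then $\eta\mathcal T=K$. In all other cases,

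$$
\eta^q\mathcal T\prec KN^{-\delta}.
$$

For $q=1$ this follows from (7). For $q\ge2$, (25) lets us delete the letters $P_\alpha$. If only $G_1$ occurs, then (7) and Cauchy's formula give $\eta^q\operatorname{Tr}G_1^q\prec1+N\eta^2\le2$. If some $G_j$ with $j\ne1$ also occurs, the remaining trace, multiplied by $\eta^q$, is at most

$$
\eta^2\operatorname{Tr}|G_1||G_j|\le\frac{\eta^2}{\omega}\operatorname{Tr}\big(|G_1|+|G_j|\big)\prec KN^{-\delta}.
$$

Since $KN^{-\delta}\ge1$ and $N^\delta\le\omega^{-1}$, each expression is

$$
\prec N^{-p}\eta^{-2p-4}\,N^4\,(KN^{-\delta})^{p+4}N^{\delta(r-p)}\le N^8\omega^{-p}N^{\delta(r-p)}\le N^8\omega^{-r}.
$$

This proves (26). ∎

### 4.2 Fluctuations of the level density

**Lemma 9.** *Let $c_{\mu\nu}=\frac t{2\pi}\int\chi_\mu\chi_\nu\,dE$. This is $O(N^\delta)$ and vanishes for $|\mu-\nu|\ge2$. Uniformly in the indices,*

$$
\mathbb E\,\zeta_\mu\bar\zeta_\nu=c_{\mu\nu}+O(1),\qquad
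\mathbb E\,\zeta_\mu\bar\zeta_\nu\bar\zeta_{\mu'}\zeta_{\nu'}=c_{\mu\nu}c_{\mu'\nu'}+c_{\mu\mu'}c_{\nu\nu'}+O(N^\delta).
$$

*Proof.* Put $X(z)=\operatorname{Tr}G(z)-Nm(z)$, so that $\eta X\prec1$ for $|\operatorname{Im}z|=\eta$. By (7),

$$
\sum S_{xy}G_{xx}G_{yy}-Nm^2-2mX\prec(K\eta)^{-1}.
$$

By (25), (7) and Cauchy's formula,

$$
\sum S_{xy}G(z)_{xy}(G(z')^2)_{yx}-\partial_{z'}\frac{m(z)-m(z')}{z-z'}\prec(K\eta^2)^{-1}.
$$

Multiply the identity $N+z\operatorname{Tr}G=\operatorname{Tr}HG$ by a product of factors $X(z')$, and integrate by parts. The two estimates show that the moments of the variables $\eta X$ obey Wick's recursion up to errors $\prec K^{-1}$. The covariance of $X(z)$ and $X(z')$ in this recursion is

$$
-\frac1{z+2m(z)}\,\partial_{z'}\frac{m(z)-m(z')}{z-z'} .
$$

For equal half-planes this is $O(1)$. For opposite half-planes we have $m(z)-m(z')=z+2m(z)+O(|z-z'|)$, so it equals $-(z-z')^{-2}+O(\eta^{-1})$. Both remainders are absorbed in the error, since $\eta\le K^{-1}$.

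Now take the trace in (23). The contribution of $Nm$ is negligible, by repeated integration by parts. Since $\int|h_\mu|\le CN^\delta\eta$, Wick's rule holds for up to four factors $\zeta,\bar\zeta$ with an error $\prec N^{4\delta}/K\le N^{-\delta}$. Only the pairings of $\zeta_\mu$ with $\bar\zeta_\nu$ remain. Using $-(y-2i\eta)^{-2}=\int_0^\infty\xi e^{-i\xi y-2\xi\eta}d\xi$, such a pairing equals

$$
\int_0^\infty\xi e^{-2\xi\eta}\,\hat h_\mu(\xi-t)\overline{\hat h_\nu(\xi-t)}\,d\xi=c_{\mu\nu}+O(1),
$$

by (22) and Parseval's identity. ∎

### 4.3 The ramp at a fixed time

*Proof of Theorem 1.* Write $\Gamma=\Gamma^{\rm near}+\Gamma^{\rm far}$, according to whether $|\mu-\nu|\le4$ or $|\mu-\nu|\ge5$. Note that $\Gamma_{\rm c}(t)\asymp(gK)^{-1}$.

Expand $\mathbb E|\Gamma^{\rm far}|^2$. By Lemma 8, the term $\mathbb E\,\Gamma_{\mu\nu}\overline{\Gamma_{\mu'\nu'}}$ is negligible unless every index is within distance $2$ of another. Since $|\mu-\nu|\ge5$, this forces $(\mu',\nu')$ or $(\nu',\mu')$ to be within distance $2$ of $(\mu,\nu)$ in each coordinate. Hence

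$$
\mathbb E|\Gamma^{\rm far}|^2\le C\sum_{\mu,\nu}\mathbb E|\Gamma_{\mu\nu}|^2+N^{-D}.
$$

We have $\sum|\Gamma_{\mu\nu}|\le\Gamma(0)\le C$, and Proposition 3 gives $\Gamma_{\mu\nu}\prec(N\omega)^2/(Ng)$. As $Ng=g^2L^2$ and $N\omega\le K^2$,

$$
\frac{\mathbb E|\Gamma^{\rm far}|^2}{\Gamma_{\rm c}(t)^2}\prec\frac{K^6}{L^2}\le K^{-2}. \tag{28}
$$

The gain $L^{-2}$ in (28) is the effect of diffusion.

For the near part, apply Corollary 7 to

$$
\Phi(E,E')=\sum_{|\mu-\nu|\le4}\chi_\mu(E)\chi_\nu(E')e^{it(E-E')}.
$$

Its support condition holds because $6N\omega\le K^2\le N^{c_2}$. Freezing $v$ in each window costs an amount $\prec N\omega^2$. Thus, up to an error $O(K^{-2})$ in $L^2$,

$$
g\,\Gamma^{\rm near}=\frac UN,\qquad U=\sum_{|\mu-\nu|\le4}v(\mu\omega)\,\zeta_\mu\bar\zeta_\nu .
$$

Put $U_0=\frac t{2\pi}\int\chi^2v\,dE=Ng\,\Gamma_{\rm c}(t)$, which is of order $N^\delta/\omega$. Lemma 9 gives

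$$
\mathbb E\,U=U_0+O(\omega^{-1}),\qquad\mathbb E|U|^2=U_0^2+O\big(N^\delta\omega^{-2}+N^{2\delta}\omega^{-1}\big).
$$

Therefore $\mathbb E|U/U_0-1|^2=O(N^{-\delta})$. Together with (28), this proves the first statement.

For the SFF, Lemma 8 leaves $O(\omega^{-1})$ terms in $\mathbb E|\sum\zeta_\mu|^2$ and $O(\omega^{-2})$ terms in $\mathbb E|\sum\zeta_\mu|^4$. These include all the nonzero main terms of Lemma 9. With $\sigma=\frac t{2\pi}\int\chi^2dE$, the two moments equal $\sigma$ and $2\sigma^2$, with relative errors $O(N^{-\delta})$. ∎

### 4.4 The Heisenberg time and the plateau

*Proof of Theorem 2.* (i) Put $\check\varphi(y)=\int\varphi(\tau)e^{i\tau y}d\tau$. The left side equals

$$
\frac1N\sum_{i,j}\chi(E_i)\chi(E_j)|\mathsf A_{ij}|^2\check\varphi\big(N(E_i-E_j)\big).
$$

Since $\check\varphi$ decays rapidly, we may cut it off smoothly at $N^{c_2}$. Corollary 7 then replaces $|\mathsf A_{ij}|^2$ by $v(E_i)$.

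By (9), the numbers of levels in intervals of length $1/N$ have uniformly bounded moments. For fixed $R\ge1$, the resulting sum therefore differs by $o(1)$ in $L^2$ from $\int\chi^2v\,U_R(E)\,dE$, where

$$
U_R(E)=\frac1R\sum_{i,j}f(\lambda_i/R)\,\check\varphi(\lambda_i-\lambda_j),\qquad\lambda_i=N(E_i-E).
$$

Here $f$ is the bump of Section 4.1, which has integral one. The same moment bounds show that $U_R(E)$ is uniformly bounded in $L^2$, and that the tails of $\check\varphi$ contribute uniformly little.

By bulk universality, the first two moments of $U_R(E)$ converge to those for the sine process. The limiting mean is

$$
\rho\check\varphi(0)+\int\check\varphi(y)\Big(\rho^2-\frac{\sin^2\pi\rho y}{\pi^2y^2}\Big)dy
=2\pi\rho^2\varphi(0)+\int\varphi(\tau)\min\Big\{\frac{|\tau|}{2\pi},\rho\Big\}d\tau .
$$

The limiting variance tends to zero as $R\to\infty$, because the sine process is ergodic [27]. Apply Minkowski's inequality and dominated convergence in $E$, letting first $N\to\infty$ and then $R\to\infty$.

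(ii) Almost surely, the differences $E_i-E_j$ with $i\ne j$ are nonzero and distinct. Indeed, failure means the vanishing of a polynomial in the entries of $H$, and this polynomial is nonzero at a generic diagonal matrix. The long-time mean and variance of $\Gamma$ are therefore

$$
\frac1N\sum_i\chi(E_i)^2A_{ii}^2\qquad\text{and}\qquad\frac1{N^2}\sum_{i\ne j}\chi(E_i)^2\chi(E_j)^2|A_{ij}|^4 .
$$

By the diagonal case of Corollary 7 and the local law, $g$ times the mean converges in $L^2$ to $\int\chi^2v\rho\,dE=g\,\Gamma_{\rm c}(\infty)$. By Proposition 3, the variance is $\prec\operatorname{Tr}A^2/(gN^2)\le C(gL)^{-2}$. Since $\Gamma_{\rm c}(\infty)\asymp g^{-1}$ and $L\ge N^{\mathfrak c}$, the claim follows. ∎

## 5 Summary and Conclusions

We have considered a slow density mode of the unitary Wegner orbital model in $d=1,2$, at bulk energies and under condition (3). The main findings are:

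- Averages over nearby levels and their matrix elements factorise, with a power-law error.
- The correlation function has the ramp and plateau (6), with an amplitude given by the integrated diffusive decay. A single sample shows the whole crossover after smoothing in time.
- For $N^{1-c_0}\le t\le N^{1-\epsilon}$, no smoothing is needed. The correlation function is self-averaging there, although the SFF is not.

Several questions remain open. The exponent $c_0$ is small. The estimate in the Introduction suggests that pointwise self-averaging holds for all $t\ge N^\epsilon\max(L^2,N/L)$, but we have not proved this. In particular, Lemma 8 needs many levels in an energy interval of length $1/t$, and does not reach $t\asymp N$.

We have also not treated $d\ge3$, or the orthogonal class, where [1] predicts an additional constant shift. Finally, the comparison between signal and noise uses only the existence of a slow mode. It suggests looking for the ramp in a single sample of an interacting lattice system, in the autocorrelation of a long-wavelength conserved density.

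## References

[1] O. Bouverot-Dupuis, S. Pappalardi, J. Kurchan, A. Polkovnikov and L. Foini, *Random matrix universality in dynamical correlation functions at late times*, arXiv:2407.12103.

[2] R. E. Prange, *The spectral form factor is not self-averaging*, Phys. Rev. Lett. 78, 2280 (1997).

[3] J. M. Deutsch, *Quantum statistical mechanics in a closed system*, Phys. Rev. A 43, 2046 (1991).

[4] M. Srednicki, *The approach to thermal equilibrium in quantized chaotic systems*, J. Phys. A 32, 1163 (1999).

[5] F. J. Wegner, *Disordered system with n orbitals per site: n = ∞ limit*, Phys. Rev. B 19, 783 (1979).

[6] J. S. Cotler et al., *Black holes and random matrices*, arXiv:1611.04650.

[7] J. Cotler, N. Hunter-Jones, J. Liu and B. Yoshida, *Chaos, complexity, and random matrices*, arXiv:1706.05400.

[8] P. Saad, *Late time correlation functions, baby universes, and ETH in JT gravity*, arXiv:1910.10311.

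[9] L. V. Delacrétaz, *Heavy operators and hydrodynamic tails*, SciPost Phys. 9, 034 (2020).

[10] D. Stanford and Z. Yang, *More on the handle-disk wormhole*, arXiv:2612.04224.

[11] M. Feingold and A. Peres, *Distribution of matrix elements of chaotic systems*, Phys. Rev. A 34, 591 (1986).

[12] V. N. Prigodin, B. L. Altshuler, K. B. Efetov and S. Iida, *Mesoscopic dynamical echo in quantum dots*, Phys. Rev. Lett. 72, 546 (1994).

[13] Ya. M. Blanter and A. D. Mirlin, *Correlations of eigenfunctions in disordered systems*, Phys. Rev. E 55, 6514 (1997).

[14] L. Benigni and G. Cipolloni, *Fluctuations of eigenvector overlaps and the Berry conjecture for Wigner matrices*, Electron. J. Probab. 29 (2024).

[15] G. Cipolloni, L. Erdős, J. Henheik and O. Kolupaiev, *Gaussian fluctuations in the equipartition principle for Wigner matrices*, arXiv:2301.05181.

[16] G. Cipolloni, L. Erdős and D. Schröder, *On the spectral form factor for random matrices*, Commun. Math. Phys. 401, 1665 (2023).

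[17] H.-T. Yau and J. Yin, *Delocalization of one-dimensional random band matrices*, arXiv:2501.01718.

[18] S. Dubova, K. Yang, H.-T. Yau and J. Yin, *Delocalization of two-dimensional random band matrices*, arXiv:2503.07606.

[19] L. Erdős and V. Riabov, *The zigzag strategy for random band matrices*, arXiv:2506.06441.

[20] P. Ghosal and G. Remy, *Quantum unique ergodicity and the critical crossover for 1-d Gaussian band matrices*, arXiv:2611.15085.

[21] P. von Soosten and S. Warzel, *Random characteristics for Wigner matrices*, Electron. Commun. Probab. 24 (2019).

[22] C. Xu, F. Yang, H.-T. Yau and J. Yin, *Bulk universality and quantum unique ergodicity for random band matrices in high dimensions*, arXiv:2207.14533.

[23] Y. He and A. Knowles, *Mesoscopic eigenvalue statistics of Wigner matrices*, Ann. Appl. Probab. 27, 1510 (2017).

[24] L. Foini and J. Kurchan, *Eigenstate thermalization and rotational invariance in ergodic quantum systems*, Phys. Rev. Lett. 123, 260601 (2019).

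[25] R. Peled, J. Schenker, M. Shamis and S. Sodin, *On the Wegner orbital model*, Int. Math. Res. Not. 2019, 1030.

[26] E. Bacry, S. Gaïffas and J.-F. Muzy, *Concentration inequalities for matrix martingales in continuous time*, Probab. Theory Relat. Fields 170, 525 (2018).

[27] A. Soshnikov, *Determinantal random point fields*, Russian Math. Surveys 55, 923 (2000).
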